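\documentclass[a4paper,11pt]{amsart}

\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hyperfootnotes=false]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}

\title[Stability of stochastic Volterra equations]{Stability of stochastic Volterra equations:\\ a short proof by It\^o's isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  Stochastic Volterra equations (SVEs) with continuous coefficients are stable under perturbation of their kernels and coefficients as soon as the limiting equation is pathwise unique. We give a short proof of this theorem of Bergerhausen, Pr\"omel and Scheffels, in its full generality. The limit is identified by passing It\^o's isometry through weak convergence at a fixed time. This step replaces the Skorokhod representation, the Volterra martingale problem, martingale representation and the Yamada--Watanabe theorem. An example shows that uniqueness on one fixed probability space would not suffice.
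\end{abstract}

\maketitle

\section{Introduction}

Stochastic Volterra equations (SVEs) describe random systems whose present state is a weighted sum of contributions from the whole past. In applications such as rough volatility \cite{EER19}, the weights are singular and the coefficients are not Lipschitz continuous. The solutions are then in general neither Markov processes nor semimartingales, and Gr\"onwall's lemma no longer shows that they depend continuously on the data.

For ordinary stochastic differential equations (SDEs) with continuous coefficients, Kaneko and Nakao \cite{KN88} derived mean-square stability from pathwise uniqueness. For SVEs, weak existence and weak stability have been studied by means of martingale problems and approximation schemes, see e.g. \cite{AJCLP21,PS23a,AJAS25}. Bergerhausen, Pr\"omel and Scheffels \cite[Theorem~2.3]{BPS24} extended the Kaneko--Nakao theorem to SVEs, in order to justify the approximation of kernels and coefficients by neural networks. A distribution-dependent version is proved in \cite{BP26}. Both papers use compactness, and both rely on the Skorokhod representation and a Volterra martingale problem to show that a limit of solutions is again a solution.

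In the present note, we prove the theorem of \cite{BPS24} without these tools. The proof rests on the following observation. A random variable $R$ is the It\^o integral of a square-integrable predictable process $H$ against a Brownian motion $B$ if and only if
\begin{equation}\label{eq:idea}
  \E\bigg[\Big|R-\int_0^T G_s\dd B_s\Big|^2\bigg]\leq \E\bigg[\int_0^T|H_s-G_s|^2\dd s\bigg]
\end{equation}
for all $G$ in a dense class of integrands. Necessity is It\^o's isometry, and sufficiency follows by letting $G$ tend to $H$. At a fixed time, an SVE is an identity of the form $R=\int H\dd B$ in which $R$ and $H$ are continuous functions of the initial value and the path. If $G$ is a step process whose values depend continuously on the past, then both sides of \eqref{eq:idea} are expectations of continuous functions on path space. The inequality therefore passes to weak limits, given a standard moment bound.

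\smallskip

\noindent\textbf{Organization of the paper:} Section~\ref{sec:SVE} states the theorem, discusses its uniqueness hypothesis and compares the argument with earlier ones. Complete proofs are given in Appendix~\ref{sec:proofs}.

\section{Stochastic Volterra equations}\label{sec:SVE}

Fix $T\in(0,\infty)$ and $d,m\in\N$. On a filtered probability space $(\Omega,\mathcal{F},(\mathcal{F}_t)_{t\in[0,T]},\bP)$ with the usual conditions, let $B$ be an $m$-dimensional $(\mathcal{F}_t)$-Brownian motion and $\xi$ an $\mathcal{F}_0$-measurable random vector in $\R^d$. For $n\in\Nb:=\N\cup\{\infty\}$ and $t\in[0,T]$, consider the SVE
\begin{equation}\label{eq:SVE}
  X^n_t=\xi g_n(t)+\int_0^t K_{\mu,n}(t-s)\mu_n(s,X^n_s)\dd s+\int_0^t K_{\sigma,n}(t-s)\sigma_n(s,X^n_s)\dd B_s.
\end{equation}
The case $n=\infty$ is the \textit{limiting equation}, and we usually omit the index $\infty$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|_r$ for the $L^r$-norm on $[0,T]$.

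An \textit{$L^p$-solution} is a progressively measurable process $X^n$ with $\E[\|X^n\|_p^p]<\infty$ such that, for each $t$, almost surely the integrals exist and \eqref{eq:SVE} holds. \textit{Pathwise uniqueness} means the following: on every filtered probability space as above, any two continuous $L^p$-solutions with the same Brownian motion and the same initial variable, distributed like $\xi$, are indistinguishable.

\subsection{The stability theorem}

The next two assumptions are implied by \cite[Assumptions~2.1 and~2.2]{BPS24}.

\begin{assumption}\label{ass:kernel}
  The kernels $K_{\mu,n},K_{\sigma,n}\colon[0,T]\to\R$, $n\in\Nb$, are measurable, and:
  \begin{enumerate}
    \item[(i)] for some $\gamma\in(0,\frac12]$ and $\varepsilon,L>0$, all $n\in\N$ and all $h\in[0,T]$,
    \begin{align*}
      \int_0^{T-h}|K_{\mu,n}(r+h)-K_{\mu,n}(r)|^{1+\varepsilon}\dd r+\int_0^h|K_{\mu,n}(r)|^{1+\varepsilon}\dd r&\leq Lh^{\gamma(1+\varepsilon)},\\
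      \int_0^{T-h}|K_{\sigma,n}(r+h)-K_{\sigma,n}(r)|^{2+\varepsilon}\dd r+\int_0^h|K_{\sigma,n}(r)|^{2+\varepsilon}\dd r&\leq Lh^{\gamma(2+\varepsilon)};
    \end{align*}
    \item[(ii)] $\|K_{\mu,n}-K_\mu\|_1+\|K_{\sigma,n}-K_\sigma\|_2\to0$ as $n\to\infty$.
  \end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:coefficients}
  For $n\in\Nb$, the maps $\mu_n\colon[0,T]\times\R^d\to\R^d$, $\sigma_n\colon[0,T]\times\R^d\to\R^{d\times m}$ and $g_n\colon[0,T]\to\R$ are continuous,\footnote{Nothing changes if $g_n$ is $\R^d$-valued and $\xi g_n$ is read componentwise.} and:
  \begin{enumerate}
    \item[(i)] $|\mu_n(t,x)|+|\sigma_n(t,x)|\leq C_{\mu,\sigma}(1+|x|)$, with one constant $C_{\mu,\sigma}$ for all $n$, $t$ and $x$;
    \item[(ii)] $\mu_n\to\mu$, $\sigma_n\to\sigma$ and $g_n\to g$ uniformly on compact sets.
  \end{enumerate}
\end{assumption}

\begin{theorem}[{cf. \cite[Theorem~2.3]{BPS24}}]\label{thm:stability}
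  Let Assumptions~\ref{ass:kernel} and~\ref{ass:coefficients} hold, let $p>\max\{\frac1\gamma,\frac{4+2\varepsilon}{\varepsilon}\}$ and $\xi\in L^p(\Omega)$. For each $n\in\Nb$, let $X^n$ be an $L^p$-solution of \eqref{eq:SVE}, and assume pathwise uniqueness for the limiting equation. Then the solutions have continuous modifications, and these satisfy
  \begin{equation*}
    \lim_{n\to\infty}\E\bigg[\sup_{t\in[0,T]}|X^n_t-X_t|^q\bigg]=0
  \end{equation*}
  for every $q\in[1,p)$, in particular for $q=2$.
\end{theorem}

The proof is given in Appendix~\ref{sec:proofs}.

\begin{remark}
  The statement in \cite{BPS24} is the case $q=2$. It also assumes that the approximating kernels are nonnegative, that $K_{\sigma,n}$ converges in $L^{2+\varepsilon}$, that $g$ and $g_n$ are H\"older continuous, and that the approximating equations have unique solutions. None of this is needed here.
\end{remark}

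\subsection{The uniqueness assumption}

The statement in \cite{BPS24} speaks of unique $L^p$-solutions, and its proof uses this hypothesis as pathwise uniqueness, on a new probability space. We have adopted the same meaning. The next proposition, which is not used in the proof of Theorem~\ref{thm:stability}, shows that the theorem would be false under the weaker reading.

\begin{proposition}\label{prop:example}
  Let $T=1$, $d=2$, $m=1$, $\xi=0$, and let $(\mathcal{F}_t)$ be the augmented filtration of~$B$. There are data satisfying Assumptions~\ref{ass:kernel} and~\ref{ass:coefficients} such that, for all $n\in\Nb$ and $p\geq2$, equation \eqref{eq:SVE} has exactly one continuous $L^p$-solution on this space, but $|X^n_1-X_1|\geq\frac12$ almost surely for every $n\in\N$.
\end{proposition}

This is also proved in Appendix~\ref{sec:proofs}. The example is a variant, with a continuous coefficient, of the planar SDE without strong solution studied by Cox and Robinson \cite{CR23}.

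\subsection{Comparison to earlier proofs}

We keep the outline of \cite{KN88,BPS24}: take a limit in law of the pair $(X,X^n)$ and apply pathwise uniqueness. The moment estimate in Step~1 is also standard, see e.g. \cite{AJLP19,PS23b}, and we prove it in full. The simplification lies in the identification of the limit.

In \cite{BPS24}, the drift and martingale parts of an auxiliary semimartingale are added to the tight family, and everything is moved to a Skorokhod representation. The approximating equations are recovered there through the Yamada--Watanabe theorem of \cite{Kur14}. Convergence in probability is then proved for each of the two Volterra integrals, and the limit is recognized through the martingale problem of \cite[Lemmas~2.7, 3.8 and~3.9]{PS23a}. The latter rests on semimartingale characteristics and martingale representation. The proof in \cite{BP26} also goes through a Skorokhod representation and a martingale problem. A related result, \cite[Theorem~C.1]{CKF26}, applies a weak stability theorem to a pair of solutions, which leaves the identification to that theorem; compare \cite[Section~3]{AJCLP21}.

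Here the single identity \eqref{eq:isometry} does this work. We also need no limit theorem for stochastic integrals such as \cite{KP91}. The kernels are not smoothed and the processes $X^n$ are not discretized, so there is no approximation error to control uniformly in~$n$.

The closest earlier method known to us is that of Hofmanov\'a and Seidler \cite{HS12} for weak existence of ordinary SDEs, see also \cite{OS18}. The idea of staying on path space and avoiding both representation theorems is taken from there. They pass several martingale identities to the limit and show that the error has zero quadratic variation. We use instead one inequality for one random variable, and no martingale property of the solution is verified. Proving an inequality for test elements and then letting them approach the unknown is in the spirit of Minty's trick \cite{Min62}. Limits of Volterra equations are also identified in \cite[Section~5]{AJAS25} and \cite[Appendix~A.3]{Hub26}. We have not compared our argument with the details of these two proofs or of \cite{OS18}, and we claim no priority for the elementary criterion \eqref{eq:idea} itself.

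\appendix
\section{Proofs of Theorem~\ref{thm:stability} and Proposition~\ref{prop:example}}\label{sec:proofs}

Besides Prokhorov's theorem and the inequalities of H\"older, Gr\"onwall and Burkholder--Davis--Gundy, the proof of the theorem uses two textbook facts.

\begin{enumerate}
  \item[(K)] \textit{Kolmogorov's criterion} \cite[Theorem~I.2.1 and its proof]{RY99}. Suppose that $V_0=0$, that $\E[|V_t-V_u|^p]\leq c|t-u|^{\gamma p}$ on $[0,T]$, and that $0<\alpha<\gamma-\frac1p$. Then $V$ has a continuous modification whose $\alpha$-H\"older norm is bounded in $L^p(\Omega)$ in terms of $c,p,\gamma,\alpha,T$ only.
  \item[(W)] \textit{Continuous mapping} \cite[Theorem~4.27 and Lemma~4.11]{Kal02}. Suppose that the laws of $Z^n$ converge weakly to $\Q$ on a Polish space. Let $f_n,f\geq0$ be Borel functions with $f_n(z^n)\to f(z)$ whenever $z^n\to z$. Then $\E_\Q[f]\leq\liminf_n\E[f_n(Z^n)]$. If the $f_n(Z^n)$ are uniformly integrable, then $\E[f_n(Z^n)]\to\E_\Q[f]$.
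\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
  The kernels converge almost everywhere along a subsequence, so Fatou's lemma extends Assumption~\ref{ass:kernel}~(i) to $n=\infty$. We set all kernels equal to zero on $(-\infty,0)$. Constants $C$ do not depend on $n\in\Nb$ or on the time variables.

  \smallskip
  \textit{Step 1: Tightness.} For $0\leq u\leq t\leq T$, put $k_\mu(s):=K_{\mu,n}(t-s)-K_{\mu,n}(u-s)$, and define $k_\sigma$ likewise. Assumption~\ref{ass:kernel}~(i) gives $\|k_\mu\|_{1+\varepsilon}+\|k_\sigma\|_{2+\varepsilon}\leq C(t-u)^\gamma$. The choice of $p$ gives $\frac{p}{p-1}\leq1+\varepsilon$ and $\frac{2p}{p-2}\leq2+\varepsilon$. By the Burkholder--Davis--Gundy inequality, H\"older's inequality and linear growth, the process $V^n:=X^n-\xi g_n$ therefore satisfies
  \begin{align}
    \E[|V^n_t-V^n_u|^p]
    &\leq C\,\E\bigg[\Big(\int_0^t|k_\mu(s)\mu_n(s,X^n_s)|\dd s\Big)^p+\Big(\int_0^t|k_\sigma(s)\sigma_n(s,X^n_s)|^2\dd s\Big)^{\frac p2}\bigg]\notag\\
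    &\leq C\Big(\|k_\mu\|_{\frac{p}{p-1}}^p+\|k_\sigma\|_{\frac{2p}{p-2}}^p\Big)\int_0^t\big(1+\E[|X^n_s|^p]\big)\dd s\notag\\
    &\leq C(t-u)^{\gamma p}\int_0^t\big(1+\E[|X^n_s|^p]\big)\dd s.\label{eq:increment}
  \end{align}
  Taking $u=0$ yields $\E[|X^n_t|^p]\leq C+C\int_0^t\E[|X^n_s|^p]\dd s<\infty$, so $\E[|X^n_t|^p]\leq C$ by Gr\"onwall's lemma. Hence \eqref{eq:increment} is at most $C(t-u)^{\gamma p}$, and (K) applies uniformly in $n$. We pass to the continuous modifications, which does not change the integrals in \eqref{eq:SVE}. H\"older balls are compact in $\mathcal{C}^d:=C([0,T];\R^d)$, and $g_n\to g$ uniformly. Thus $(X^n)$ is tight in $\mathcal{C}^d$, and
  \begin{equation}\label{eq:moment}
    \sup_{n\in\Nb}\E[\|X^n\|_\infty^p]<\infty.
  \end{equation}

  \smallskip
  \textit{Step 2: The limit law.} Let $S:=\R^d\times\mathcal{C}^m\times\mathcal{C}^d\times\mathcal{C}^d$, with points $z=(a,w,x,y)$, and let $Z^n:=(\xi,B,X,X^n)$. By Prokhorov's theorem, every subsequence has a further subsequence along which the law of $Z^n$ converges weakly to some $\Q$. It suffices to prove the assertion along the latter. By (W) and \eqref{eq:moment},
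  \begin{equation*}
    \E_\Q[\|x\|_\infty^p+\|y\|_\infty^p]<\infty\qquad\text{and}\qquad\E[\|X^n-X\|_\infty^q]\to\E_\Q[\|y-x\|_\infty^q].
  \end{equation*}
  So we have to show that $x=y$ holds $\Q$-almost surely.

  Let $\pi_uz:=(a,w_{\cdot\wedge u},x_{\cdot\wedge u},y_{\cdot\wedge u})$, and let $\mathcal{G}_u$ be the $\sigma$-field generated by this continuous map. For $u<v$ and bounded continuous $\varphi,\psi$, the identity
  \begin{equation*}
    \E[\varphi(\pi_uZ^n)\psi(B_v-B_u)]=\E[\varphi(\pi_uZ^n)]\,\E[\psi(B_v-B_u)]
  \end{equation*}
  passes to the limit. Hence, under $\Q$, the process $w$ is a Brownian motion for $(\mathcal{G}_u)$ and, by continuity of its paths, for the usual augmentation of $(\mathcal{G}_u)$. The variable $a$ is $\mathcal{G}_0$-measurable and has the law of $\xi$, and $x,y$ are continuous and adapted. By pathwise uniqueness, it remains to show that $x$ and $y$ both solve the limiting equation driven by $(a,w)$.

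  \smallskip
  \textit{Step 3: It\^o's isometry in the limit.} Fix $t\in[0,T]$. For $n\in\Nb$, define continuous maps $R_n\colon S\to\R^d$ and $H_n\colon S\to L^2([0,T];\R^{d\times m})$ by
  \begin{equation*}
    R_n(z):=y_t-ag_n(t)-\int_0^tK_{\mu,n}(t-s)\mu_n(s,y_s)\dd s,\qquad H_n(z)_s:=K_{\sigma,n}(t-s)\sigma_n(s,y_s).
  \end{equation*}
  If $z^n\to z$, then $\mu_n(s,y^n_s)\to\mu(s,y_s)$ and $\sigma_n(s,y^n_s)\to\sigma(s,y_s)$ uniformly in $s$. By Assumption~\ref{ass:kernel}~(ii), it follows that $R_n(z^n)\to R(z)$ and $H_n(z^n)\to H(z)$. Moreover, $\|H_n(z)\|_2\leq C(1+\|y\|_\infty)$.

  A \textit{test integrand} $G$ and its integral $I_G$ are finite sums
  \begin{equation*}
    G(z)_s=\sum_j\varphi_j(\pi_{u_j}z)\mathbf{1}_{(u_j,v_j]}(s),\qquad I_G(z)=\sum_j\varphi_j(\pi_{u_j}z)(w_{v_j}-w_{u_j}),
  \end{equation*}
  with $0\leq u_j<v_j\leq T$ and bounded continuous $\varphi_j\colon S\to\R^{d\times m}$. Both are continuous in $z$. By \eqref{eq:SVE}, the variable $R_n(Z^n)-I_G(Z^n)$ is the It\^o integral of $H_n(Z^n)-G(Z^n)$ against $B$, so
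  \begin{equation}\label{eq:isometry}
    \E\big[|R_n(Z^n)-I_G(Z^n)|^2\big]=\E\big[\|H_n(Z^n)-G(Z^n)\|_2^2\big].
  \end{equation}
  The variables on the right are uniformly integrable by \eqref{eq:moment}, since $p>2$. Applying (W) to both sides gives
  \begin{equation}\label{eq:limit}
    \E_\Q\bigg[\Big|R-\int_0^TG_s\dd w_s\Big|^2\bigg]\leq\E_\Q\big[\|H-G\|_2^2\big].
  \end{equation}

  Test integrands are dense among the $(\mathcal{G}_u)$-predictable processes in $L^2(\Q\otimes\mathrm{d}s)$. Indeed, the sets $\pi_u^{-1}(A)\times(u,v]$, with $A\subset S$ Borel, form a $\pi$-system generating the predictable $\sigma$-field on $S\times(0,T]$, and $\mathbf{1}_A$ is a limit of bounded continuous functions in $L^2(\Q\circ\pi_u^{-1})$. The process $H$ is square-integrable, and it is predictable as the product of a deterministic function and a continuous adapted process. We may therefore let $G\to H$ in \eqref{eq:limit}, and obtain
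  \begin{equation*}
    R=\int_0^TH_s\dd w_s=\int_0^tK_\sigma(t-s)\sigma(s,y_s)\dd w_s\qquad\Q\text{-almost surely}.
  \end{equation*}
  As $t$ was arbitrary, $y$ solves the limiting equation. The same argument applies to $x$, with the data of index $n$ replaced throughout by the limiting data. This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
  Identify $\R^2$ with $\mathbb{C}$. Let all kernels and all $g_n$ equal $1$, let all $\mu_n$ vanish, and put
  \begin{equation*}
    \sigma(z):=\frac{\ii z}{|z|^{1/2}},\quad\sigma(0):=0,\qquad\sigma_n(z):=\frac{\ii(z+\frac1n)}{\max\{|z+\frac1n|,\frac1n\}^{1/2}}.
  \end{equation*}
  Assumption~\ref{ass:kernel} holds with $\varepsilon=2$, $\gamma=\frac14$ and $L=1$. Assumption~\ref{ass:coefficients} holds because $\sigma$ is continuous, $|\sigma_n(z)|\leq1+|z|$ and $|\sigma_n(z)-\sigma(z+\frac1n)|\leq n^{-1/2}$.

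  For $n\in\N$, the coefficient $\sigma_n$ is Lipschitz continuous, so there is a unique solution $X^n$, and it has moments of all orders. Put $Y:=X^n+\frac1n$. Since $\sigma_n(X^n)$ is orthogonal to $Y$, It\^o's formula gives $\mathrm{d}|Y_t|^2=|\sigma_n(X^n_t)|^2\dd t$. Thus $|Y|\geq\frac1n$, and so $\mathrm{d}|Y_t|^2=|Y_t|\dd t$. Hence $|Y_t|=\frac1n+\frac t2$ and $|X^n_1|\geq\frac12$.

  The zero process solves the limiting equation. Let $X$ be any continuous solution on the given space. As before, $|X_t|^2=\int_0^t|X_s|\dd s$. So $|X|$ is nondecreasing, has slope $\frac12$ wherever it is positive, and is bounded by $\frac12$. It suffices to show that $X_1=0$.

  Fix $\delta>0$ and a deterministic real step function $f$, and set
  \begin{equation*}
    M_t:=\exp\Big(\int_0^tf_s\dd B_s-\frac12\int_0^tf_s^2\dd s\Big),\qquad\tau:=\inf\{s:|X_s|\geq\delta\}\wedge1.
  \end{equation*}
  On $(\tau,1]$ we have $\mathrm{d}X_s=\ii h_sX_s\dd B_s$, where $h_s:=(\delta+\frac{s-\tau}{2})^{-1/2}$. With $\Theta_s:=\exp(-\ii\int_\tau^sh_rf_r\dd r)$, the product rule gives
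  \begin{equation*}
    \Theta_1X_1M_1=X_\tau M_\tau+\int_\tau^1(\ii h_s+f_s)\Theta_sX_sM_s\dd B_s,
  \end{equation*}
  and the integrand is square-integrable. Since $\Theta_1$ is a function of $\tau$ and has modulus one,
  \begin{equation*}
    \big|\E[X_1M_1\,|\,\mathcal{F}_\tau]\big|=|X_\tau|M_\tau\leq\delta M_\tau.
  \end{equation*}
  Hence $|\E[X_1M_1]|\leq\delta$ for every $\delta>0$, that is, $\E[X_1M_1]=0$. In the Brownian filtration, the variables $M_1$ span a dense subspace of $L^2(\mathcal{F}_1)$ as $f$ varies \cite[Lemma~V.3.1]{RY99}. Therefore $X_1=0$.
\end{proof}

\begin{thebibliography}{AJCLP21}

\bibitem[AJAS25]{AJAS25}
E.~Abi~Jaber, A.~Alfonsi, and G.~Szulda, \emph{Weak solutions of stochastic Volterra equations in convex domains with general kernels}, arXiv:2506.04911 (2025).

\bibitem[AJCLP21]{AJCLP21}
E.~Abi~Jaber, C.~Cuchiero, M.~Larsson, and S.~Pulido, \emph{A weak solution theory for stochastic Volterra equations of convolution type}, Ann. Appl. Probab. \textbf{31} (2021), 2924--2952.

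\bibitem[AJLP19]{AJLP19}
E.~Abi~Jaber, M.~Larsson, and S.~Pulido, \emph{Affine Volterra processes}, Ann. Appl. Probab. \textbf{29} (2019), 3155--3200.

\bibitem[BP26]{BP26}
M.~Bergerhausen and D.~J. Pr\"omel, \emph{Stability results for distribution-dependent stochastic Volterra equations}, arXiv:2608.30736 (2026).

\bibitem[BPS24]{BPS24}
M.~Bergerhausen, D.~J. Pr\"omel, and D.~Scheffels, \emph{Neural stochastic Volterra equations: learning path-dependent dynamics}, arXiv:2407.19557 (first version 2024).

\bibitem[CKF26]{CKF26}
G.~Custers, S.~Karbach, and M.~Friesen, \emph{Pricing and hedging of discretely monitored Asian options in the Volterra--Heston model}, arXiv:2609.07169 (2026).

\bibitem[CR23]{CR23}
A.~M.~G. Cox and B.~A. Robinson, \emph{SDEs with no strong solution arising from a problem of stochastic control}, Electron. J. Probab. \textbf{28} (2023); arXiv:2205.02519.

\bibitem[EER19]{EER19}
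O.~El~Euch and M.~Rosenbaum, \emph{The characteristic function of rough Heston models}, Math. Finance \textbf{29} (2019), 3--38.

\bibitem[HS12]{HS12}
M.~Hofmanov\'a and J.~Seidler, \emph{On weak solutions of stochastic differential equations}, Stoch. Anal. Appl. \textbf{30} (2012), 100--121.

\bibitem[Hub26]{Hub26}
F.~Huber, \emph{When does pathwise uniqueness fail for stochastic Volterra equations? A kernel criterion and the Mytnik--Salisbury threshold}, arXiv:2612.11270 (2026).

\bibitem[Kal02]{Kal02}
O.~Kallenberg, \emph{Foundations of modern probability}, 2nd ed., Springer, 2002.

\bibitem[KN88]{KN88}
H.~Kaneko and S.~Nakao, \emph{A note on approximation for stochastic differential equations}, S\'eminaire de Probabilit\'es XXII, Lecture Notes in Math. 1321, Springer, 1988, pp.~155--162.

\bibitem[KP91]{KP91}
T.~G. Kurtz and P.~Protter, \emph{Weak limit theorems for stochastic integrals and stochastic differential equations}, Ann. Probab. \textbf{19} (1991), 1035--1070.

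\bibitem[Kur14]{Kur14}
T.~G. Kurtz, \emph{Weak and strong solutions of general stochastic models}, Electron. Commun. Probab. \textbf{19} (2014), no.~58.

\bibitem[Min62]{Min62}
G.~J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. \textbf{29} (1962), 341--346.

\bibitem[OS18]{OS18}
M.~Ondrej\'at and J.~Seidler, \emph{A note on weak solutions to stochastic differential equations}, Kybernetika \textbf{54} (2018), 888--907.

\bibitem[PS23a]{PS23a}
D.~J. Pr\"omel and D.~Scheffels, \emph{On the existence of weak solutions to stochastic Volterra equations}, Electron. Commun. Probab. \textbf{28} (2023); arXiv:2207.01367.

\bibitem[PS23b]{PS23b}
D.~J. Pr\"omel and D.~Scheffels, \emph{Stochastic Volterra equations with H\"older diffusion coefficients}, Stochastic Process. Appl. \textbf{161} (2023), 291--315.

\bibitem[RY99]{RY99}
D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, 1999.

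\end{thebibliography}

\end{document}
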